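# One Private Release of $p$-Values for Every Multiple Testing Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private multiple testing methods have so far been built for particular procedures. We show that one private release of all $n$ $p$-values can serve every procedure that is valid under independent nulls. If the null $p$-values are uniform, super-uniform, uniformly conservative or mirror-conservative, then every finite-sample guarantee proved under that assumption holds for the released values. With sensitivity $\Delta$ and Gaussian privacy parameter $\mu$, a statistic that has $R$ others near or above it is released, with probability about $1-\gamma$, to accuracy $\widetilde O(\Delta\sqrt{R+1/\gamma}/\mu)$. We prove that both terms are necessary. The construction needs a slack $\delta$, which can be placed in either the privacy guarantee or the error guarantee, and we find how small the privacy slack can be. In the sparse normal means model nothing is lost to first order if $\log(1/\delta)$ is polynomially smaller than $\mu^2/\Delta^2$. If it is polynomially larger, and in particular under exact Gaussian differential privacy, the best release that serves every procedure loses $(1+o(1))\log(n\Delta^2/\mu^2)$ nats of evidence per signal.

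*Key words and phrases: differential privacy; false discovery rate; summary statistics; minimax lower bound.*

## 1 Introduction

### 1.1 Differential Privacy

A large association study commonly ends with a published table of summary statistics, one row per hypothesis. Other groups reanalyze the table for years, each with its own methods and side information. Such tables can reveal who took part in the study (Homer et al., 2008). Differential privacy (Dwork et al., 2006) limits this risk, but each further analysis of the raw data uses more of the privacy budget. A curator would therefore like to privatize the table once, without knowing how it will be used.

### 1.2 False Discovery Rate Control

The false discovery rate (FDR) is the expected fraction of rejections that are false (Benjamini and Hochberg, 1995). Many of its finite-sample guarantees assume that the null $p$-values are independent of each other and of the non-nulls, and that each belongs to one of four classes. With $F(t)=\mathbb P(p\le t)$, a $p$-value is

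1. *uniform* if $F(t)=t$;
2. *super-uniform* if $F(t)\le t$;
3. *uniformly conservative* if $F(t)/t$ is nondecreasing on $(0,1)$;
4. *mirror-conservative* if $\mathbb P(p\in[a_1,a_2])\le \mathbb P(1-p\in[a_1,a_2])$ whenever $0\le a_1\le a_2\le 1/2$.

Examples include the Benjamini–Hochberg (BH) procedure, its adaptive versions (Storey et al., 2004), AdaPT (Lei and Fithian, 2018), discarding methods (Zhao et al., 2019; Tian and Ramdas, 2019), and simultaneous bounds on the false discovery proportion (Katsevich and Ramdas, 2020).

### 1.3 Related Work and Contributions

Dwork et al. (2021) privatized BH by *peeling*, that is, by selecting a short list of promising hypotheses one at a time. Xia and Cai (2023) combined peeling with a noisy transformation that preserves mirror-conservatism, and obtained finite-sample FDR control for AdaPT. They asked whether uniform conservatism can also be preserved, in the hope that many existing procedures would then become private. Wang et al. (2025) treated super-uniform nulls for several step-up and step-down rules. Kuang et al. (2026) pointed out that the privacy of the Gaussian peeling step in the last two papers is not justified. They gave a valid peeling method for $e$-values, with a data-driven list length.

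A one-dimensional transformation does not by itself privatize existing procedures. Applied to all $n$ $p$-values, it needs noise of order $\sqrt n$. Applied after peeling, it does not give independent outputs, because the hypotheses compete for places on the list. Each procedure then needs its own proof, unless it tolerates arbitrary dependence.

This paper removes that obstacle and determines the cost of doing so.

* We give a family of transformations that preserves all four classes (Theorem 1). This answers the question of Xia and Cai.
* We build a private release of all $n$ $p$-values under which every guarantee of the above type remains valid (Theorems 2 and 3). Its noise adapts to the rank of each statistic, and there is no list length to choose (Theorem 4).
* We show that its accuracy is optimal up to logarithmic factors (Theorem 5). This includes a polynomial dependence on the failure probability, which is forced by the requirement to serve every procedure.
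* We find a sharp transition in the privacy slack, and the exact first-order loss of evidence beyond it (Theorem 6).

Several ingredients come from earlier work. Recalibration by the null law of a noisy statistic is used by Wang et al. (2025) and by Bi and Shen (2023). The latter also use a hold-out sample, in a setting where one person affects one observation. Subtracting an order statistic to obtain sparsity is related to the top-$k$ method of Durfee and Rogers (2019). Theorem 5(a) is a version of the fingerprinting bound (Bun et al., 2014; Dwork et al., 2015). One construction in Theorem 6 uses Gaussian data fission (Rasines and Young, 2023; Leiner et al., 2025). Lemma 2 is in the spirit of de Finetti theorems for non-signalling systems (Christandl and Toner, 2009).

Section 2 fixes the setting, Section 3 presents the release, Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in the appendix.

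## 2 Preliminaries

### 2.1 Differential Privacy

Let $\nu$ be the standard normal law, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Given $p_1,\dots,p_n\in(0,1)$ with $n\ge2$, put $z_i=\bar\Phi^{-1}(p_i)$, so that large values are significant. As in Xia and Cai (2023), changing one record moves every $z_i$ by at most $\Delta$. We call $z,z'\in\mathbb R^n$ *neighbors* if $\|z-z'\|_\infty\le\Delta$.

A *release* is a randomized map from $z\in\mathbb R^n$ to $\tilde z\in\mathbb R^n$, and we write $\tilde p_i=\bar\Phi(\tilde z_i)$. It is $(\epsilon,\delta)$-DP if $\mathbb P_z(E)\le e^\epsilon\mathbb P_{z'}(E)+\delta$ for all neighbors and all output events $E$.

**Definition 1.** A release is $\mu$-*Gaussian differentially private* ($\mu$-GDP) if
$$\mathbb P_z(E)\le\Phi\{\Phi^{-1}(\mathbb P_{z'}(E))+\mu\}$$
for all neighbors and all, possibly randomized, output events $E$. It is $\mu$-*GDP up to* $\delta$ if some $\mu$-GDP release is within total variation distance $\delta$ of it at every input.

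**Lemma 1** (Dong et al., 2022)**.** *Adding $N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $d$ is $(d/\sigma)$-GDP. The adaptive composition of a $\mu_1$-GDP and a $\mu_2$-GDP mechanism is $(\mu_1^2+\mu_2^2)^{1/2}$-GDP. Post-processing preserves $\mu$-GDP. A $\mu$-GDP mechanism is $(\epsilon,\delta_\mu(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta_\mu(\epsilon)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)$.*

A release that is $\mu$-GDP up to $\delta$ is therefore $(\epsilon,\delta_\mu(\epsilon)+(1+e^\epsilon)\delta)$-DP.

The Cauchy–Schwarz inequality gives $\Phi(x+v)^2\le e^{v^2}\Phi(x)$. Applying Definition 1 along a chain of neighbors, every $\mu$-GDP release satisfies
$$\mathbb P_z(E)^2\le \exp\big(\mu^2\lceil d/\Delta\rceil^2\big)\,\mathbb P_{z'}(E)\qquad\text{if }\|z-z'\|_\infty\le d. \tag{2.1}$$

### 2.2 Releases That Serve Every Procedure

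Fix one of the four classes $\mathcal C$ and a set $\mathcal H_0$ of nulls. Let $\mathcal M(\mathcal H_0,\mathcal C)$ consist of all laws under which the null $p$-values belong to $\mathcal C$, are mutually independent, and are jointly independent of the non-nulls. Procedures may be randomized and may use fixed, public side information.

**Definition 2.** A release is *null-preserving* if, for every $i$ and every fixed $z_{-i}$, drawing $z_i\sim\nu$ makes $\tilde z_i$ standard normal and independent of $\tilde z_{-i}$.

This is exactly the property needed to serve every procedure under uniform nulls.

**Proposition 1.** *Fix $\alpha\in(0,1)$. Call a procedure valid if its FDR is at most $\alpha$ on $\mathcal M(\mathcal H_0,\mathrm{uniform})$ for every $\mathcal H_0$. A release is null-preserving if and only if every valid procedure remains valid when applied to the released $p$-values.*

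We will often use the following property of a null-preserving release.

> **(NP)** If $(z_i)_{i\in U}$ are i.i.d. $\nu$ and independent of $z_{U^c}$, then $(\tilde z_i)_{i\in U}$ are i.i.d. $\nu$ and independent of $(z_{U^c},\tilde z_{U^c})$.

Indeed, for each $i\in U$, Definition 2 shows that $\tilde z_i$ has conditional law $\nu$ given $(z_{-i},\tilde z_{-i})$. Integrating out these coordinates one at a time gives (NP).

## 3 Methodology

### 3.1 Private $p$-value

A *warp* is a continuous, odd, nondecreasing map $g$ of $\mathbb R$ onto $\mathbb R$. Define
$$\bar F_g(y)=\int\bar\Phi(y-g(x))\,\nu(dx).$$

**Theorem 1.** *Let $g$ be a warp, let $z=\bar\Phi^{-1}(p)$, and let $\xi\sim\nu$ be independent of $p$. If $p$ belongs to one of the four classes, then $\tilde p=\bar F_g(g(z)+\xi)$ belongs to the same class.*

A linear warp gives the transformation of Wang et al. (2025). Nonlinear warps let us spend the privacy budget selectively. Where $g$ is steep the output is accurate, and where $g$ is flat a small change of the input costs no privacy.

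### 3.2 The Warped Release Algorithm

We want the slope of $g$ to be about $\mu/(\Delta\sqrt R)$ at a level that $R$ statistics exceed. Learning such a warp from all the statistics would make the outputs dependent. We learn it instead from a small random *pilot* set of hypotheses, whose own $p$-values are then discarded.

For $\gamma,\delta\in(0,1)$, put
$$L=\lceil\log_2n\rceil,\qquad j_0=\lceil 6\log(4/\delta)\rceil,\qquad m_0=\lceil 2j_0/\gamma\rceil,\qquad \sigma=7\Delta\sqrt L/\mu .$$
For $0\le\ell<L$, let $j_\ell=2^\ell j_0$, $m_\ell=2^\ell m_0$ and $\sigma_\ell=\sigma\sqrt{m_\ell}$. Nonnegative thresholds $\tau=(\tau_\ell)$ define the warp
$$g_\tau(x)=\sum_{\ell=0}^{L-1}\frac{\operatorname{sign}(x)\,(|x|-\tau_\ell)_+}{\sigma_\ell}.$$
Let $|z|_{(m)}$ be the $m$th largest of $|z_1|,\dots,|z_n|$. By convention, the $m$th largest of fewer than $m$ numbers is $0$. All noise variables $\zeta_\ell$ and $\xi_i$ below are independent standard normals.

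**Algorithm 1: The Warped Release**

*Input:* $z$, sensitivity $\Delta$, parameters $\mu,\delta,\gamma$.

1. Put each index into the pilot set $\mathcal P$ independently with probability $\gamma$.
2. Let $b_\ell$ be the $j_\ell$th largest of $(|z_i|)_{i\in\mathcal P}$, and set $\tau_\ell=(b_\ell+\sigma_\ell+\sigma\zeta_\ell)_+$.
3. For $i\notin\mathcal P$, compute $Y_i$ in one of two ways.
   * *Exact version:* $Y_i=g_\tau(z_i)+\xi_i$.
   * *Guarded version:* $Y_i=g_{\tau^*}(z_i)+\xi_i$, where $\tau^*_\ell=\max\{\tau_\ell,|z|_{(m_\ell)}\}$.
4. For $i\notin\mathcal P$, output $\tilde p_i=\bar F_{g_\tau}(Y_i)$. For $i\in\mathcal P$, output fresh independent uniform variables.

**Theorem 2.** *The guarded version is $\mu$-GDP. At every input the two versions are within total variation distance $\delta$, so the exact version is $\mu$-GDP up to $\delta$.*

### 3.3 FDR Control

**Theorem 3.** *Let $\mathcal C$ be any of the four classes, and let the law of $p$ belong to $\mathcal M(\mathcal H_0,\mathcal C)$. For the exact version, the conditional law of $\tilde p$ given $(\mathcal P,z_{\mathcal P},\zeta)$ belongs to $\mathcal M(\mathcal H_0,\mathcal C)$. In particular, the exact version is null-preserving.*

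*Consequently, suppose that a procedure has expected loss at most $\alpha$ on $\mathcal M(\mathcal H_0,\mathcal C)$, for a loss with values in $[0,1]$. Its expected loss is then at most $\alpha$ on the exact release and at most $\alpha+\delta$ on the guarded release. The same statements hold if the model also requires the non-nulls to be mutually independent.*

The loss can be the false discovery proportion, the indicator of any false rejection, or the indicator that a simultaneous confidence bound fails. A procedure run at level $\alpha-\delta$ on the guarded release is exactly $\mu$-GDP and has error rate at most $\alpha$. Any number of analysts can use the same release at no further privacy cost.

### 3.4 Accuracy

For $u\ge0$, define
$$N(u)=\#\{j:|z_j|>u\},\qquad \omega(u)=\sigma\sqrt{\max\{m_0,\,12N(u)\}}.$$

**Theorem 4.** *Fix any input $z$, any $u\ge0$ and any $T>0$. Put $w=2T\omega(u)$ and $\mathcal D=\{i:z_i\ge u+(2T+2)\omega(u)\}$. For either version and each $i\in\mathcal D$, with probability at least $1-\delta-\gamma-2\bar\Phi(T)$,*
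$$\Phi(T)\,\bar\Phi(z_i+w)\le\tilde p_i\le\bar\Phi(z_i-w)+\bar\Phi(T). \tag{3.1}$$
*If $\bar\Phi(u)+\bar\Phi(T)\le(1-\eta)\alpha|\mathcal D|/n$ for some $\eta\in(0,1)$, then BH at level $\alpha$, applied to $\tilde p$, misses an expected fraction at most $\{\delta+\gamma+2\bar\Phi(T)\}/\eta$ of $\mathcal D$.*

The algorithm does not depend on $u$ or $T$. By symmetry, (3.1) has a counterpart for $p$-values near $1$, which mirror methods use.

If $\bar\Phi(T)\le w\,\phi(z_i+2w)$, then (3.1) implies $|\tilde z_i-z_i|\le 2w$. When $z_i=O(\sqrt{\log n})$ and $n^{-O(1)}\le w\le1$, this condition holds with $T$ of order $\sqrt{\log n}$. The error is then
$$|\tilde z_i-z_i|=O\left(\frac{\Delta\log n}{\mu}\sqrt{N(u)+\frac{\log(4/\delta)}{\gamma}}\right). \tag{3.2}$$

## 4 The Cost of Serving Every Procedure

### 4.1 One Signal Forces Many

Both lower bounds rest on the next lemma. A null-preserving release that transmits one signal must, with comparable probability per signal, transmit many signals at once. It cannot simply shut down when too many statistics are large.

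**Lemma 2.** *Consider a null-preserving release. Let $(z_i)_{i\in U}$ be i.i.d. $\nu$ and independent of $z_{U^c}$, and put $W=\tilde z_{U^c}$. Let $\nu(A)>0$ and $q\in(0,1)$. For $i\in U$, let $B_i(W)$ be jointly measurable sets with $\nu(B_i(W))\le q$. Let $\Gamma_i\subseteq\{z_i\in A,\ \tilde z_i\in B_i(W)\}$ be events determined by $(z_i,\tilde z_i,W)$. Set*
$$c=\frac1{|U|}\sum_{i\in U}\mathbb P(\Gamma_i\mid z_i\in A),\qquad\lambda=\frac{|U|\,c\,\nu(A)}{q}.$$
*For each integer $1\le K\le\lambda$ there is a set $\mathcal K\subseteq U$ of size $K$ such that*
$$\mathbb P\Big(\bigcap_{i\in\mathcal K}\Gamma_i\ \Big|\ z_i\in A\text{ for all }i\in\mathcal K\Big)\ge c^K\prod_{l=0}^{K-1}\Big(1-\frac l\lambda\Big).$$

### 4.2 Optimal Accuracy

**Theorem 5.** *Let $t\ge1$, $0<w\le1/(40t)$ and $I=[t,t+20w]$. Consider an $(\epsilon,\delta)$-DP release with $0<\epsilon\le1$ and $\delta\le\epsilon/\sqrt n$. Then*
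$$w+\Delta\ge\frac{\Delta\sqrt K}{1920\,\epsilon}$$
*in each of the following cases.*

*(a) The coordinates of $z$ are independent, $K$ of them have law $\nu(\cdot\mid I)$, and the rest have law $\nu$. Each of these $K$ coordinates satisfies $\mathbb P(|\tilde z_i-z_i|\le w)\ge27/28$.*

*(b) The release is null-preserving, and under $z\sim\nu^n$ it satisfies $\mathbb P(|\tilde z_i-z_i|\le w\mid z_i\in I)\ge1-\gamma$ for every $i$. Here $K=\lfloor\min\{1/\gamma,\sqrt n\}/56\rfloor$.*

To compare with (3.2), take $t=3\sqrt{\log n}$, $u=2\sqrt{\log n}$ and $\mu\asymp\epsilon/\sqrt{\log(1/\delta)}$. Part (a) matches the term $N(u)$, and part (b) matches the term $1/\gamma$ for $\gamma\ge n^{-1/2}$, up to factors logarithmic in $n$ and $1/\delta$. Without null preservation, peeling reports a lone signal with error only logarithmic in $1/\gamma$. The heavy error tail caused by the pilot set is thus unavoidable for null-preserving releases.

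### 4.3 A Sharp Transition in the Privacy Slack

Consider the sparse normal means model. Let $S$ be a uniformly random set of $k=\lfloor n^{1-\beta}\rfloor$ indices. Given $S$, let the $z_i\sim N(a\mathbf 1\{i\in S\},1)$ be independent, with $a=\sqrt{2r\log n}$. Fix $\mu$, and assume
$$\mu^2/\Delta^2=n^\theta,\qquad 0<1-\beta<\theta<1,\qquad r>1-\theta .$$
For tests of bounded means, $\Delta^{-2}$ is proportional to the number of participants. The conditions on $\theta$ then say that there are more participants than signals, and more hypotheses than participants.

Let $Q_S$ be the law of $\tilde z$ given $S$. We measure the *evidence per signal* in a release by
$$\mathcal I_n=\frac{\mathbb E_S\,\mathrm{KL}(Q_S\,\|\,\nu^n)}{k\log n}.$$
For the raw data, $\mathcal I_n=r$. The *risk* of a rejection set $\mathcal R$ is $\mathrm{FDR}+\mathbb E|S\setminus\mathcal R|/k$.

**Theorem 6.** *Let $\delta_n=\exp(-n^\kappa)$ with $\kappa\in(0,\infty]\setminus\{\theta\}$, where $\kappa=\infty$ means $\delta_n=0$. Consider null-preserving releases that are $\mu$-GDP up to $\delta_n$, and define*
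$$r_*=\begin{cases}r,&\kappa<\theta,\\ r-(1-\theta),&\kappa>\theta.\end{cases}$$

*(a) Every sequence of such releases has $\limsup\mathcal I_n\le r_*$. Every sequence of procedures applied to them has risk at least $1-r_*/\beta-o(1)$.*

*(b) For every $x<r_*$, some sequence of such releases has $\liminf\mathcal I_n\ge x$. If $r_*>\beta$, it can be chosen so that BH at any fixed level $\alpha$ has FDR at most $\alpha$ and $\mathbb E|S\setminus\mathcal R|/k\to0$. When $\kappa<\theta$, the exact version of Algorithm 1 with $\gamma=1/\log n$ does this without knowledge of $r$ or $\beta$.*

Without privacy, the boundary for consistent multiple testing is $r=\beta$ (Arias-Castro and Chen, 2017; Abraham et al., 2024). Algorithm 1 keeps this boundary even with a stretched-exponentially small slack. Under exact GDP the boundary moves to $r=\beta+1-\theta$. To first order, it is as if every signal's $p$-value had been multiplied by $n\Delta^2/\mu^2$.

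## 5 Discussion

For independent nulls, privacy and error control can be handled separately. The curator publishes one table, and each analyst applies an unmodified procedure. A very small slack makes this possible with no first-order loss, and Theorem 6 shows that the slack cannot be removed.

The results have three limitations. First, they assume independent nulls, as does the FDR theorem of Xia and Cai (2023). Preserving a known correlation structure remains open. Second, the lower bounds concern mechanisms that see only the $p$-values and their sensitivity bound, and access to the records may allow more in particular models. Third, we have not optimized the constants or logarithmic factors, nor studied the numerical performance.

## Appendix

### A Proof of Proposition 1

If the release is null-preserving, (NP) shows that it maps $\mathcal M(\mathcal H_0,\mathrm{uniform})$ into itself. Valid procedures therefore remain valid.

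Conversely, fix $i$. Take measurable functions $f_1,f_2$ bounded by $1$ in absolute value, with $\int_0^1f_1=0$. Consider the procedure that rejects only hypothesis $i$, and does so with probability
$$\alpha+\min(\alpha,1-\alpha)f_1(p_i)f_2(p_{-i}).$$
Its FDR is $\alpha\mathbf 1\{i\in\mathcal H_0\}$, so it is valid. Apply it to the release with $\mathcal H_0=\{i\}$ and $p_{-i}$ fixed. Validity gives $\mathbb E[f_1(\tilde p_i)f_2(\tilde p_{-i})]\le0$, and replacing $f_1$ by $-f_1$ gives equality. Taking $f_1$ to be a centered indicator and $f_2$ an indicator gives Definition 2. ∎

### B Proof of Theorem 1

Let $Y=g(z)+\xi$. The function $\bar F_g$ decreases continuously and strictly from $1$ to $0$, and $\bar F_g(-y)=1-\bar F_g(y)$.

Put $v(x)=\nu\{g\ge x\}\in(0,1)$, a nonincreasing function. Since $\{g\ge x\}$ is a closed half-line, $\mathbb P(g(z)\ge x)=F(v(x))$. Hence, for $t=\bar F_g(y)$,
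$$\frac{\mathbb P(\tilde p\le t)}{t}=\frac{\mathbb P(Y\ge y)}{\bar F_g(y)}=\int\frac{F(v(x))}{v(x)}\,\pi_y(dx),$$
where $\pi_y$ is the probability measure proportional to $v(x)\phi(y-x)\,dx$.

The right side equals $1$ for uniform $p$ and is at most $1$ for super-uniform $p$. For uniformly conservative $p$, the integrand is nonincreasing in $x$. The measures $\pi_y$ form an exponential family with natural parameter $y$, so they increase stochastically in $y$. The right side is thus nonincreasing in $y$, and so nondecreasing in $t$. (This step is a closure property of the hazard rate order; see Shaked and Shanthikumar, 2007, Section 1.B.)

Now let $p$ be mirror-conservative, and let $\chi$ be the law of $z$. Then $\chi(D)\le\chi(-D)$ for closed intervals $D\subset(0,\infty)$. This extends to open subsets of $(0,\infty)$ by monotone limits, and to Borel subsets by outer regularity. The density $f$ of $Y$ satisfies
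$$f(y)-f(-y)=\int\{\phi(y-g(x))-\phi(y+g(x))\}\,\chi(dx).$$
For $y\ge0$, the integrand is odd in $x$ and nonnegative for $x>0$. Hence $f(y)\le f(-y)$. By the symmetry of $\bar F_g$, $\tilde p$ is mirror-conservative. ∎

### C Proof of Theorem 2

*Privacy of the guarded version.* The pilot set is independent of the data, so by composition we may treat it as fixed. Order statistics are $1$-Lipschitz in the supremum norm. The vector $(b_\ell)$ thus has Euclidean sensitivity at most $\Delta\sqrt L$, and step 2 is $(\mu/7)$-GDP.

Now fix $\tau$ and neighbors $z,z'$. Each $\tau^*_\ell$ changes by at most $\Delta$. Let $d_\ell$ be the difference, between $z$ and $z'$, of the vectors
$$\big(\operatorname{sign}(z_i)(|z_i|-\tau_\ell^*)_+\big)_{i\notin\mathcal P}.$$
Each of the two vectors has fewer than $m_\ell$ nonzero entries. So $d_\ell$ has at most $2m_\ell$ nonzero entries, each of absolute value at most $2\Delta$. It follows that $|\langle d_\ell,d_{\ell'}\rangle|\le8\Delta^2\min(m_\ell,m_{\ell'})$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
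$$\Big\|\sum_\ell\frac{d_\ell}{\sigma_\ell}\Big\|_2^2\le\frac{8\Delta^2}{\sigma^2}\sum_{\ell,\ell'}2^{-|\ell-\ell'|/2}\le\frac{48L\Delta^2}{\sigma^2}=\frac{48}{49}\mu^2 .$$
By Lemma 1, steps 2 and 3 together are $\mu$-GDP. Step 4 uses only $(\mathcal P,\tau,Y)$, so it is post-processing.

*Closeness of the two versions.* Fix $z$, and order the indices by decreasing $|z_i|$. Let $\mathcal E$ be the event that, for every $\ell$:

* (i) $|\zeta_\ell|\le\sqrt{m_\ell}$;
* (ii) if $m_\ell\le n$, the first $m_\ell$ indices contain at least $j_\ell$ pilots;
* (iii) the first $\min\{n,\lfloor j_\ell/(2\gamma)\rfloor\}$ indices contain fewer than $j_\ell$ pilots.

The binomial counts in (ii) and (iii) have means at least $2j_\ell$ and at most $j_\ell/2$, respectively. By the Gaussian tail bound and Chernoff's bounds, the three conditions fail with probabilities at most $e^{-m_\ell/2}$, $e^{-j_\ell/4}$ and $(e/4)^{j_\ell/2}$. Each is at most $e^{-j_\ell/6}\le(\delta/4)^{2^\ell}$. Therefore
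$$\mathbb P(\mathcal E^c)\le3\sum_{j\ge1}(\delta/4)^j\le\delta.$$
On $\mathcal E$, conditions (i) and (ii) give
$$|z|_{(m_\ell)}\le b_\ell\le\tau_\ell\le b_\ell+2\sigma_\ell. \tag{C.1}$$
Thus $\tau^*=\tau$ on $\mathcal E$, and the two versions agree there when run with the same randomness. ∎

### D Proof of Theorem 3

Condition on $(\mathcal P,z_{\mathcal P},\zeta)$, which fixes the warp $g_\tau$. The pair $(\mathcal P,\zeta)$ is independent of $z$. So the nulls outside $\mathcal P$ keep their laws, remain mutually independent, and remain independent of the non-nulls.

Each output outside $\mathcal P$ is now a function of its own input and its own noise. By Theorem 1, each such null output belongs to $\mathcal C$. The outputs in $\mathcal P$ are independent uniforms, and the uniform law belongs to all four classes. The conditional law of $\tilde p$ therefore belongs to $\mathcal M(\mathcal H_0,\mathcal C)$. Mutual independence of the non-nulls, if assumed, is retained for the same reason.

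Take $\mathcal H_0=\{i\}$ with $p_i$ uniform and $z_{-i}$ fixed. Then $\tilde p_i$ is uniform given $\tilde p_{-i}$ and the conditioning variables, which implies Definition 2. The bound $\alpha$ follows by the tower property, and the bound $\alpha+\delta$ follows from Theorem 2. ∎

### E Proof of Theorem 4

Work on $\mathcal E$, where the two versions agree, and write $g=g_\tau$. Let $\ell$ be the smallest level with $j_\ell\ge2\gamma N(u)$. Such a level exists because $j_{L-1}\ge j_0n/2\ge2n$.

If $\ell\ge1$, then $j_\ell<4\gamma N(u)$, so $m_\ell\le3j_\ell/\gamma<12N(u)$. In every case $\sigma_\ell\le\omega(u)$. By (iii), fewer than $j_\ell$ pilots have $|z_j|>u$, so $b_\ell\le u$. By (C.1), $g$ has slope at least $1/\omega(u)$ on $[u+2\omega(u),\infty)$.

Let $i\in\mathcal D$. With probability at least $1-\delta-\gamma-2\bar\Phi(T)$, the event $\mathcal E$ holds, $i\notin\mathcal P$ and $|\xi_i|\le T$. The slope bound then gives
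$$g(z_i-w)+T\le Y_i\le g(z_i+w)-T .$$
Consider the integral $\tilde p_i=\int\bar\Phi(Y_i-g(x))\,\nu(dx)$. Its integrand lies in $[0,1]$, is at most $\bar\Phi(T)$ for $x\le z_i-w$, and is at least $\Phi(T)$ for $x\ge z_i+w$. This proves (3.1).

Let $X$ count the indices of $\mathcal D$ at which (3.1) fails. All other indices of $\mathcal D$ have $\tilde p_i\le(1-\eta)\alpha|\mathcal D|/n$. If $X\le\eta|\mathcal D|$, BH rejects all of them. Otherwise $|\mathcal D|<X/\eta$. In both cases BH misses at most $X/\eta$ indices of $\mathcal D$, and taking expectations finishes the proof. ∎

### F Proof of Lemma 2

By adjoining a suitable half-line to each $B_i(W)$, we may assume that $\nu(B_i(W))=q$. Let
$$\Omega=\{\tilde z_i\in B_i(W)\text{ for all }i\in U\}.$$
By (NP), $\mathbb P(\Omega)=q^{|U|}>0$. For $\mathcal K\subseteq U$, the event $\Gamma_{\mathcal K}=\bigcap_{i\in\mathcal K}\Gamma_i$ is determined by $(z_{\mathcal K},\tilde z_{\mathcal K},W)$. Applying (NP) to $U\setminus\mathcal K$ gives $\mathbb P(\Gamma_{\mathcal K}\cap\Omega)=q^{|U|-|\mathcal K|}\mathbb P(\Gamma_{\mathcal K})$. Hence
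$$\mathbb P(\Gamma_{\mathcal K}\mid\Omega)=q^{-|\mathcal K|}\,\mathbb P(\Gamma_{\mathcal K}). \tag{F.1}$$

Let $X=\sum_{i\in U}\mathbf 1_{\Gamma_i}$. By (F.1), $\mathbb E[X\mid\Omega]=\lambda$. The function $x\mapsto\prod_{l=0}^{K-1}(x-l)_+$ is convex, and its value at $X$ counts the ordered $K$-tuples of distinct indices whose events all occur. Jensen's inequality and (F.1) give
$$\prod_{l=0}^{K-1}(\lambda-l)\le|U|^Kq^{-K}\max_{|\mathcal K|=K}\mathbb P(\Gamma_{\mathcal K}).$$
Since $\lambda q/|U|=c\,\nu(A)$, the maximum is at least $\{c\,\nu(A)\}^K\prod_{l<K}(1-l/\lambda)$. Dividing by $\nu(A)^K$ proves the lemma. ∎

### G Proof of Theorem 5

On $B=[t-w,t+21w]$, the density $\phi$ varies by a factor $\exp(22wt+220w^2)\le e^{0.6875}<2$. The density of $\nu(\cdot\mid I)$ therefore lies between $1/(40w)$ and $1/(10w)$.

**Part (a).** Let $\mathcal K$ index the $K$ coordinates, and put $Q=4\lceil20w/\Delta\rceil$. Split $I$ into $Q$ consecutive cells of equal $\nu$-mass. Each has length at most $40w/Q\le\Delta/2$.

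For $i\in\mathcal K$, let $J_i\in\{1,\dots,Q\}$ be the cell of $z_i$. Independently for each $i$, set
$$J_i'=\begin{cases}J_i+1&\text{with probability }J_i(Q-J_i)/Q^2,\\ J_i-1&\text{with probability }(J_i-1)(Q-J_i+1)/Q^2,\\ J_i&\text{otherwise.}\end{cases}$$
Draw $z_i'$ from $\nu$ conditioned on cell $J'_i$, and leave the coordinates outside $\mathcal K$ unchanged. The transition matrix is symmetric and $J_i$ is uniform. Hence $(z,z')$ is an exchangeable pair of neighbors.

Put $D=J-J'$ and $X_i=(2J_i-Q-1)/Q\in(-1,1)$. Given $z$ and its release $\tilde z$, the $D_i$ are independent, with means $X_i/Q$ and variances at most $1$. Let $x_0$ be the median of $\nu(\cdot\mid I)$, and define
$$\psi_i=\operatorname{sign}(\tilde z_i-x_0)\,\mathbf 1\{|\tilde z_i-x_0|>w\},\qquad V=\sum_{i\in\mathcal K}D_i\psi_i .$$

Let $\psi'$ be computed in the same way from a release of $z'$. Given $(z,z')$, the quantity $V_+$ is a function of the output with values in $[0,K]$. Privacy and then exchangeability give
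$$\mathbb EV_+\le e^\epsilon\,\mathbb E\langle D,\psi'\rangle_++\delta K=e^\epsilon\,\mathbb EV_-+\delta K .$$
As $e^\epsilon-1\le2\epsilon$ and $\delta K\le\epsilon\sqrt K$, we obtain
$$\frac{\mathbb E\langle X,\psi\rangle}{Q}=\mathbb EV\le2\epsilon\,\mathbb EV_-+\epsilon\sqrt K\le3\epsilon\sqrt K+\frac{2\,\mathbb E\langle X,\psi\rangle_-}{Q}. \tag{G.1}$$
The last step uses that $V$ has conditional mean $\langle X,\psi\rangle/Q$ and conditional variance at most $K$.

We always have $X_i\psi_i\ge-1$. If $|\tilde z_i-z_i|\le w$, then $X_i\psi_i\ge0$. If in addition $z_i$ lies outside the interquartile range of $\nu(\cdot\mid I)$, then $|z_i-x_0|\ge2.5w$ and $X_i\psi_i\ge1/2$. Therefore
$$\mathbb E\langle X,\psi\rangle\ge K\Big(\frac14-\frac32\cdot\frac1{28}\Big),\qquad\mathbb E\langle X,\psi\rangle_-\le\frac K{28}.$$
Substituting into (G.1) gives $K/(8Q)\le3\epsilon\sqrt K$. Since $Q\le80(w+\Delta)/\Delta$, the claim follows.

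**Part (b).** We may assume $K\ge1$, so that $\gamma\le1/56$. Apply Lemma 2 with $U=\{1,\dots,n\}$, $A=I$, $B_i=B$, $q=\nu(B)$ and
$$\Gamma_i=\{z_i\in I,\ |\tilde z_i-z_i|\le w\}.$$
Here $c\ge1-\gamma$ and $q\le1.2\,\nu(I)$, so $\lambda\ge n/2\ge K$. The lemma gives $K$ coordinates which, conditionally on all lying in $I$, are all accurate with probability at least
$$1-K\gamma-K^2/n\ge27/28.$$
Part (a) now applies. ∎

### H Proof of Theorem 6(a)

We first prove a finite-sample bound.

**Lemma 3.** *In Lemma 2, let $\Gamma_i=\{z_i\in A,\ \tilde z_i\in B_i(W)\}$, and let $A\subseteq[0,d]$ with $d\ge1$. Put $M=\mu^2\lceil d/\Delta\rceil^2$. If the release is $\mu$-GDP up to $\delta\le q^{M+3}$, then*
$$c\le6\sqrt q+\frac{2(M+3)\,q}{|U|\,\nu(A)}.$$

*Proof.* Suppose not, and put $K=\lceil M\rceil+2$. Then $c>6\sqrt q$, $\lambda\ge2K$ and $\delta\le q^K$. Take $\mathcal K$ from Lemma 2, and consider the output event
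$$E=\{\tilde z_i\in B_i(W)\text{ for all }i\in\mathcal K\}.$$
Conditionally on $z_{\mathcal K}\in A^{K}$, it has probability at least $(c/2)^K$. By (NP), its unconditional probability is at most $q^K$. Since $\nu([0,1])>1/3$, its probability conditionally on $z_{\mathcal K}\in[0,1]^{K}$ is at most $(3q)^K$.

For the nearby $\mu$-GDP release, these two conditional probabilities are at least $\frac12(c/2)^K$ and at most $2(3q)^K$, respectively. Couple the two conditional inputs so that they agree outside $\mathcal K$. They are then at distance at most $d$. By (2.1) and Jensen's inequality,
$$\tfrac14(c/2)^{2K}\le2e^M(3q)^K .$$
Thus $3^K<\{c^2/(12q)\}^K\le8e^M$. This contradicts $3^K\ge9\cdot3^M$. ∎

**The bound on the evidence.** A null-preserving release maps $\nu^n$ to $\nu^n$. Data processing therefore gives $\mathrm{KL}(Q_S\|\nu^n)\le ka^2/2$, that is, $\mathcal I_n\le r$. It remains to treat $\kappa>\theta$.

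By (NP), $\mathrm{KL}(Q_S\|\nu^n)$ equals the divergence of the law of $\tilde z_S$ from $\nu^k$. Expand it by the chain rule. By convexity, each term can only increase if we condition on all other coordinates of $\tilde z_S$ instead of just the preceding ones. Hence
$$\mathrm{KL}(Q_S\|\nu^n)\le\sum_{i\in S}\mathbb E_{Q_S}\log h_{S,i}(\tilde z_i\mid\tilde z_{S\setminus i}),$$
where $h_{S,i}$ is the conditional density with respect to $\nu$. We choose a version that integrates to $1$ for every value of the conditioning variable.

Choose $i$ uniformly from $S$, and let $\Lambda=\log h_{S,i}(\tilde z_i\mid\tilde z_{S\setminus i})/\log n$. Then
$$\mathcal I_n\le\int_0^\infty\mathbb P(\Lambda>x)\,dx. \tag{H.1}$$

Fix $x>0$ and condition on $S'=S\setminus\{i\}$, so that $i$ is uniform on $U=(S')^c$. Let $\mathbb P_0$ be the law of $(z,\tilde z)$ with signal set $S'$, and let $\mathbb P_i$ be the law with signal set $S'\cup\{i\}$. Then $d\mathbb P_i/d\mathbb P_0=e^{az_i-a^2/2}$. Put
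$$W=\tilde z_{S'},\qquad B_i(W)=\{y:h_{S'\cup\{i\},i}(y\mid W)>n^x\}.$$
By Markov's inequality, $\nu(B_i(W))\le q:=n^{-x}$. We bound $\mathbb P_i(\tilde z_i\in B_i(W))$ in two ways, both uniform in $S'$.

First, (NP) gives $\mathbb P_0(\tilde z_i\in B_i(W))\le q$. By Cauchy–Schwarz,
$$\mathbb P(\Lambda>x)\le(e^{a^2}q)^{1/2}=n^{r-x/2}. \tag{H.2}$$

Second, apply Lemma 3 under $\mathbb P_0$ with $A=[a-\sqrt a,a+\sqrt a]$ and $d=2a$. Here $M=n^{\theta+o(1)}$, so $\delta_n\le q^{M+3}$ for large $n$ because $\kappa>\theta$. On $A$ the likelihood ratio is at most $n^{r+o(1)}$, and $\nu(A)\le n^{-r+o(1)}$. Also $\mathbb P_i(z_i\notin A)=2\bar\Phi(\sqrt a)$. Therefore
$$\begin{aligned}\mathbb P(\Lambda>x)&\le2\bar\Phi(\sqrt a)+n^{r+o(1)}\Big\{6\nu(A)\sqrt q+\frac{2(M+3)q}{n-k+1}\Big\}\\&\le o(1)+n^{-x/2+o(1)}+n^{r-(1-\theta)-x+o(1)} .\end{aligned}$$
This tends to $0$ for each $x>r_*$. By (H.2), the integrand in (H.1) is dominated by $\min\{1,2^{r-x/2}\}$. Dominated convergence gives $\limsup\mathcal I_n\le r_*$.

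**The bound on the risk.** Fix $C>1$. Let $\mathcal R'=\mathcal R$ if $|\mathcal R|\le Ck$, and let $\mathcal R'=\emptyset$ otherwise.

Consider the reference law under which $\tilde z\sim\nu^n$ is independent of $S$. The divergence of the true law from it is $\mathcal I_n\,k\log n$. Under the reference law, $|S\cap\mathcal R'|$ is hypergeometric given $\mathcal R'$. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4), so
$$\mathbb E_{\rm ref}\,(n/k)^{|S\cap\mathcal R'|}\le(1+C)^k.$$
The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ now gives
$$\frac{\mathbb E|S\cap\mathcal R'|}{k}\le\frac{\mathcal I_n\log n+\log(1+C)}{\log(n/k)}\le\frac{r_*}{\beta}+o(1).$$

If $|\mathcal R|>Ck$, the false discovery proportion is at least $1-1/C$. Otherwise the fraction of missed signals is $1-|S\cap\mathcal R'|/k$. The risk is thus at least $1-1/C-r_*/\beta-o(1)$. Letting $C\to\infty$ completes the proof. ∎

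### I Proof of Theorem 6(b)

Fix $0<x<r_*$. It suffices to construct releases for which, uniformly over $S$ and $i\in S$,
$$\mathbb P(\tilde p_i\le n^{-x}\mid S)\to1. \tag{I.1}$$
Indeed, divergence from a product measure is at least the sum of the marginal divergences. By data processing, each signal contributes at least $\mathbb P(\tilde p_i\le n^{-x}\mid S)\,x\log n-\log2$. So $\liminf\mathcal I_n\ge x$.

If $r_*>\beta$, we may take $x>\beta$, and then $n^{-x}\le\alpha k/(2n)$ for large $n$. By (I.1) and Markov's inequality, the fraction of signals with $\tilde p_i\le n^{-x}$ tends to $1$ in probability. BH rejects all of these whenever there are at least $k/2$ of them. Its FDR is at most $\alpha$ by Proposition 1.

**The case $\kappa<\theta$.** Use the exact version of Algorithm 1 with $\delta=\delta_n$ and $\gamma=1/\log n$, so that $m_0=O(n^\kappa\log n)$. Choose $r'\in(1-\theta,r)$, and put $u=\sqrt{2r'\log n}$ and $T=\log n$.

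By Markov's inequality, $N(u)\le(k+n^{1-r'})\log n$ with probability tending to $1$. The exponents $\kappa$, $1-\beta$ and $1-r'$ are all less than $\theta$. On this event $\omega(u)$ is therefore at most a fixed negative power of $n$.

A given signal has $z_i\ge a-\sqrt a$ with probability tending to $1$, and it then belongs to $\mathcal D$ for large $n$. Theorem 4 gives, with probability tending to $1$,
$$\tilde p_i\le\bar\Phi(a-\sqrt a-1)+\bar\Phi(\log n)=n^{-r+o(1)}.$$
This proves (I.1).

**The case $\kappa>\theta$.** We construct a null-preserving release that is exactly $\mu$-GDP. Choose $\rho\in(0,1)$ with $\rho^2r>1-\theta$ and $(1-\rho^2)r>x$. Put
$$m=\lfloor n^\theta/\log^2n\rfloor,\qquad s=4\Delta\sqrt m/\mu\le4/\log n.$$
With independent standard normal vectors $\xi,\zeta,\zeta'$, define
$$z^{(1)}=\rho z+\sqrt{1-\rho^2}\,\xi,\qquad z^{(2)}=\sqrt{1-\rho^2}\,z-\rho\,\xi .$$
Let $z^{(1)}_{(m)}$ be the $m$th largest entry of $z^{(1)}$. Select the $m$ indices with the largest scores $(z_i^{(1)}-z^{(1)}_{(m)})_++s\zeta_i$. For selected indices, output
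$$\tilde z_i=\frac{z_i^{(2)}+s\zeta_i'}{\sqrt{1+s^2}}.$$
For the other indices, output fresh standard normals.

*Null preservation.* Fix $z_{-i}$ and let $z_i\sim\nu$. Then $z_i^{(1)}$ and $z_i^{(2)}$ are independent standard normals. The pair $(z_i^{(2)},\zeta_i')$ is therefore independent of the selected set and of $\tilde z_{-i}$ jointly. Definition 2 follows.

*Privacy.* Fix $\xi$. As in Appendix C, the noiseless score vector has Euclidean sensitivity at most $2\Delta\sqrt{2m}$, so the selection is $(\mu/\sqrt2)$-GDP. Given the selection, the released values are $(\mu/4)$-GDP. The composition is $\mu$-GDP.

*Accuracy.* Let $b=\sqrt{2\log(n/m)}=(1+o(1))\sqrt{2(1-\theta)\log n}$. The expected number of entries of $z^{(1)}$ above $b$ is at most $k+m/b=o(m)$. So each of the following holds with probability tending to $1$:

* $z^{(1)}_{(m)}\le b$;
* $s\max_j|\zeta_j|<1$;
* a given signal has $z_i^{(1)}>b+2$, because $\rho^2r>1-\theta$.

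On these events the signal's score exceeds $1$. Only indices with $z^{(1)}_j>z^{(1)}_{(m)}$ can have scores above $1$, and there are at most $m-1$ of them. Hence the signal is selected.

Finally, $(z_i^{(2)}+s\zeta'_i)/\sqrt{1+s^2}$ is normal with variance $1$ and mean $(1+o(1))\sqrt{2(1-\rho^2)r\log n}$. Since $(1-\rho^2)r>x$, (I.1) follows. ∎
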